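\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sF}{\mathscr F}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Steps Times Width: The Cost of Generating Geometric Graphs\\
with Aggregation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the convergence theory of score-based graph generative models (SGGMs), the
network sees the adjacency matrix $A$ only through its product $AX$ with an
$N\times F$ feature matrix. We ask how many steps $M$ and features $F$ such a
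model needs to generate a given graph law, whatever its weights and noise
schedule. For random geometric graphs of latent dimension $d$, the answer in
total variation is
\[ MF\asymp\min\{d,\;N^{3/2}/\sqrt d\}. \]
This holds up to constants for weighted graphs (Wishart matrices) with low-rank
readouts, and up to one logarithm for unweighted graphs with Lipschitz readouts
of any rank. The cost peaks at $d\asymp N$ and then decreases. In particular,
for $N\le d\le N^3$, a Wishart matrix can be coupled with a Gaussian matrix so
that their difference has rank $O(N^{3/2}/\sqrt d)$, and this order is optimal.
The known transition at $d\asymp N^3$ is the endpoint of this law. We also
obtain matching bounds for exponential random graph models with closed-walk
statistics. Finally, we separate two generation paradigms: there is a graph law
that takes $\Theta(N^{1/4})$ steps when the features evolve with the graph, and
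$\Omega(N)$ steps when they are fixed.
\end{abstract}

\section{Introduction}
{\bf Score-based graph generative models (SGGMs)} turn Gaussian noise into a
graph by updating an adjacency matrix $A\in\RR^{N\times N}$ and a feature matrix
$X\in\RR^{N\times F}$ over $M$ steps \cite{niu,jo}. The updates come from a
graph neural network. Su and Wu \cite{suwu} model this network as a function
$\sF(AX)$ of the aggregated features. Assuming that it approximates the score
well, they bound the generative error in three paradigms: fixed structure, fixed
features, and joint generation.

The form $\sF(AX)$ is a substantial restriction. A graph has about $N^2/2$
entries, while the network sees $NF$ numbers per step. It cannot react to noise
in directions that it never probes. This raises the following question.
\begin{quote}\emph{How many steps and features does a model of this form need in
order to generate a given graph law at all?}\end{quote}

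{\bf Gap in Existing Research.} Convergence bounds take the score error as an
input \cite{cll,suwu}, so they do not answer this question. In \cite{suwu} the
width $F$ appears only as a cost. A lower bound on the score error would not
answer it either, because a drift far from the score can still produce the right
output law.

{\bf Problem Studied and Challenges.} We study random geometric graphs, in which
edges are determined by inner products of $d$-dimensional latent features.
Writing down all latent features takes $MF=d$, and probing the whole matrix
takes $MF=N$. To go below both, a sampler must leave almost all of its initial
noise untouched and still pass every statistical test. To prove a lower bound,
we must allow adaptive features, arbitrary weights, and a final thresholding
step that destroys low-rank structure.

{\bf Our Contributions and Results.} Put
\begin{equation}\label{eq:kstar}
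k_*=d\Big(\frac{N}{N+d}\Big)^{3/2}\asymp\min\Big\{d,\frac{N^{3/2}}{\sqrt d}\Big\}.
\end{equation}

1. {\bf The cost of geometry.} A budget $MF\asymp k_*$ is necessary and
sufficient for weighted geometric graphs (Theorem~\ref{thm:weighted}). Up to a
logarithm, the same holds for unweighted ones (Theorem~\ref{thm:binary}). The
budget can be divided between steps and width in any way with $F\ge2$.

2. {\bf A sampler for spectral models.} A large family of non-Gaussian matrix
laws can be sampled exactly by changing a few Lanczos coefficients of the
initial noise. This gives matching bounds for weighted exponential random graph
models (Theorem~\ref{thm:spectral}).

3. {\bf Joint generation versus fixed features.} Fixing the features raises the
number of steps from order $k_*/F$ to at least order
$\min\{N/F,(k_*/F)^4\}$ (Theorem~\ref{thm:frozen}).

The lower bounds apply to trained networks of the stated form. The upper bounds
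concern expressive power: we do not claim that score matching finds our
samplers.

\section{Related Work}
\paragraph{Limits of Graph Networks and Diffusion Models.}
Loukas \cite{loukas} proves depth-times-width lower bounds for message passing
on problems about a given graph. Wang et al.\ \cite{wang} relate the score of a
graph diffusion to subgraph counts. Jamadandi, Keriven and Roumy \cite{jkr} show
that common denoisers with nearly constant features approximately preserve
Erd\H os--R\'enyi graphs. Chen et al.\ \cite{rounds} bound the rounds of
discrete diffusion on sequences through the information crossing a cut. These
works do not determine the budget needed to generate a random graph model.

\paragraph{Geometric Graphs and Wishart Matrices.}
A Wishart matrix is close in total variation to a Gaussian matrix if
$d\gg N^3$, and far from it if $d\ll N^3$ \cite{bder,jiangli}; Meyer
\cite{meyer} gives a non-asymptotic bound. Bubeck et al.\ \cite{bder} prove the
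same threshold for dense geometric graphs using signed triangles, a statistic
that we also use. In our terms, these results decide when the budget can be
zero. For $N\ll d\ll N^3$, Ch\'etelat and Wells \cite{cw} give a hierarchy of
approximating densities. Bangachev and Bresler \cite{bb} couple geometric and
Erd\H os--R\'enyi graphs so that few edges differ. We know of no earlier
determination of the rank needed to couple Wishart and Gaussian matrices in this
range.

\paragraph{Tridiagonal Models and Matrix--Vector Queries.}
We use the tridiagonal form of a Gaussian matrix \cite{trotter,de}. Biased
versions of it appear in \cite{gbv,rv}. There the bias involves the whole
matrix, whereas ours involves only its first few rows. Representing a
determinant by a Gaussian integral after a polynomial approximation is an idea
from lattice gauge theory \cite{luscher}. The Bernstein--Szeg\H o weights
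\cite{szego} are a deterministic analogue of our polynomial tilts. Conditioning
a Gaussian matrix on adaptive products is standard in query complexity
\cite{ser}.

\section{Preliminaries and Problem Formulation}
\paragraph{Notation.}
We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or
Frobenius norm, and $\TV$ for the total variation distance between laws.
Constants $c,C>0$, and those hidden in $\lesssim$, are absolute unless stated
otherwise. Graphs are undirected, so the noise is a GOE matrix: a symmetric
matrix with law $\gamma(dA)\propto e^{-\tr A^2/4}dA$. Its off-diagonal entries
are standard Gaussian. The matrix $\sgn A$ has zero diagonal and off-diagonal
entries $\sgn A_{ij}\in\{\pm1\}$, with $\sgn0=1$. It encodes an unweighted graph.

\subsection{Aggregation Samplers}
The score of the Gaussian prior is not a function of $AX$, since it changes when
$(A,X)$ is replaced by $(2A,X/2)$. We therefore enlarge the class in \cite{suwu}
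by a linear skip connection and direct access to $X$. We also allow a
graph-level random seed $z\in\RR^{2N}$.

Let $\Xi_0,\dots,\Xi_M$ be GOE matrices and $\zeta_1,\dots,\zeta_M$ standard
Gaussian $N\times F$ matrices, all independent of each other and of $(X_0,z)$. A
\emph{sampler} with $M\ge1$ steps and width $F\ge1$ starts from $A_0=\Xi_0$ and
iterates
\begin{equation}\label{eq:sampler}
\begin{aligned}
A_{m+1}&=a_mA_m+b_m\Xi_{m+1}+\sF_m(A_mX_m,X_m,z),\\
X_{m+1}&=\mathscr H_m(A_mX_m,X_m,z,\zeta_{m+1}).
\end{aligned}
\end{equation}
The scalars $a_m,b_m$ are deterministic, the maps are measurable, and the
\emph{readouts} $\sF_m$ take symmetric values. This covers the Euler--Maruyama
and exponential integrator schemes with any time grid. A network with several
aggregation layers is unrolled into several steps. Our lower bounds allow any
law of $(X_0,z)$. Our constructions use standard Gaussian $X_0$, an independent
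seed, and $b_m=0$.

Unrolling \eqref{eq:sampler} gives
\begin{equation}\label{eq:unroll}
A_M=\sigma G+\sum_{m<M}\alpha_m\sF_m,\qquad \alpha_m=\prod_{m<l<M}a_l,
\end{equation}
where $\sigma\ge0$ is deterministic and the GOE matrix $G$ is a fixed linear
combination of the $\Xi_l$. Some restriction on the readouts is necessary,
because a measurable map can turn one Gaussian number into any random graph. We
consider two.

$\bullet$ The sampler is \emph{low-rank} if each $\sF_m$ is a deterministic
multiple of $I$ plus a matrix of rank at most $F$. This includes bilinear
decoding of $F$-dimensional node embeddings.

$\bullet$ The sampler is \emph{$L$-regular}, for $L\ge2$, if $\sigma>0$,
$|\alpha_m|\le L\sigma$, and each $\sF_m$ projects its argument onto the ball of
radius $L$ and then applies an $L$-Lipschitz map. There is no rank constraint.

\subsection{Target Distributions}
Let $N,d\ge2$ and let $Z$ be a standard Gaussian $N\times d$ matrix. The
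weighted and unweighted \emph{geometric graphs} are
\[ W=(ZZ^\top-dI)/\sqrt d,\qquad B=\sgn W. \]
Thus $W$ is a normalized Wishart matrix, and $B$ is the random geometric graph
on $S^{d-1}$ with edge density $1/2$. We also study the \emph{spectral models}
\[
\mu_f(dA)\propto e^{\tr f(A/\sqrt N)}\mathbf 1\{\|A\|\le3\sqrt N\}\gamma(dA),
\qquad
\nu_p(dA)\propto\det p(A/\sqrt N)^{-1/2}\gamma(dA),
\]
where $p$ is a polynomial that is positive on $\RR$. For polynomial $f$, the law
$\mu_f$ is a weighted exponential random graph model whose statistics count
closed walks.

\section{Main Results}
We first state the bounds and then discuss them. Throughout, $\delta\in(0,1)$
and $c_\delta>0$ depends only on $\delta$.

\subsection{Bounds on Steps and Width}
\begin{theorem}[Weighted Geometric Graphs]\label{thm:weighted}\leavevmode

(a) Let $e^{-cN}\le\epsilon\le1/2$, $F\ge2$ and
$MF\ge C(k_*+\log(1/\epsilon))$. Then some low-rank sampler satisfies
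$\TV(A_M,W)\le\epsilon$.

(b) Every low-rank sampler with $\TV(A_M,W)\le1-\delta$ has $MF\ge c_\delta k_*$.
\end{theorem}

\begin{theorem}[Unweighted Geometric Graphs]\label{thm:binary}\leavevmode

(a) Under the hypotheses of Theorem~\ref{thm:weighted}(a), some sampler that is
both low-rank and $(N/\epsilon)^C$-regular satisfies
$\TV(\sgn A_M,B)\le\epsilon$.

(b) Every $L$-regular sampler with $\TV(\sgn A_M,B)\le1-\delta$ has
$MF\log(NL)\ge c_\delta k_*$.
\end{theorem}

\begin{theorem}[Spectral Models]\label{thm:spectral}\leavevmode

(a) If $\deg p\le2K$ for an integer $1\le K\le N/3$, and
$M\lfloor F/2\rfloor\ge K$, then some low-rank sampler has output law exactly
$\nu_p$.

(b) Let $f$ be real on the real axis, holomorphic near the disc $|x|\le8$, and
bounded by $S$ on that disc. Suppose that $\epsilon\le1/2$,
$S+\log(1/\epsilon)\le cN$, $F\ge2$ and $MF\ge C(S+\log(1/\epsilon))$. Then some
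low-rank sampler satisfies $\TV(A_M,\mu_f)\le\epsilon$.

(c) Let $f(x)=\sum_{j\ge3}\theta_jx^j$ be a polynomial with $|\theta|\le cN$.
Every low-rank sampler with $\TV(A_M,\mu_f)\le1-\delta$ has
$MF\ge c_\delta|\theta|$. Here the constants also depend on $\deg f$.
\end{theorem}

\begin{theorem}[Structure Generation with Fixed Features]\label{thm:frozen}
Let $d\ge N$. Every low-rank sampler with $X_m=X_0$ for all $m$ and
$\TV(A_M,W)\le1-\delta$ has
\[ M\ge c_\delta\min\{N/F,\;(k_*/F)^4\}. \]
\end{theorem}
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Discussion and Insights}
\paragraph{Source of the Threshold.}
Put $\varrho=\sqrt{N(1+N/d)}$. The matrices $W$ and $B$ have operator norm
$O(\varrho)$, and the expected traces of their cubes have order
\begin{equation}\label{eq:rho} N^3/\sqrt d=k_*\varrho^3. \end{equation}
Subject to the norm bound, a rank-one change contributes $O(\varrho^3)$ to this
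trace. This explains the lower bounds. The upper bounds show that the budget
needed to correct this one statistic suffices to correct the entire law.

\begin{remark}[Rank coupling]
For $d\ge N$ and $e^{-cN}\le\epsilon\le1/2$, the proof couples $W$ with a GOE
matrix $G$ so that, with probability at least $1-\epsilon$,
\[ \rank(W-G)\lesssim N^{3/2}/\sqrt d+\log(1/\epsilon). \]
The proof of Theorem~\ref{thm:weighted}(b) applies to every coupling, so the
first term is optimal. At $d=N^2$, for example, rank $\Theta(\sqrt N)$ is
necessary and sufficient.
\end{remark}

\paragraph{Generation Paradigms.}
Take $d=\lceil N^{5/2}\rceil$, constant $F\ge2$, constant accuracy and low-rank
readouts. Joint generation takes $\Theta(N^{1/4})$ steps, while fixed features
require $\Omega(N)$ steps. Evolving features therefore help even when they are
discarded at the end, because they let the network read new directions of the
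noise.

\paragraph{Sampling Scheme.}
For $d\ge CN$, our sampler runs the block Lanczos iteration in its features and
overwrites the Lanczos coefficients with the seed. It is orthogonally
equivariant, hence permutation equivariant. The seed has only
$O(k_*+\log(1/\epsilon))$ nonzero entries, and its law is given explicitly in
\eqref{eq:seed}.

\section{Concluding Discussions}
For geometric graphs, the cost of generation by aggregation is the product of
steps and width, and it is not monotone in the latent dimension. For
closed-walk models of fixed degree with $1\le|\theta|\le cN$, parts (b) and (c)
of Theorem~\ref{thm:spectral} give cost $\Theta(|\theta|)$ at constant accuracy.
The results are theoretical, and we report no experiments.

\subsection{Future Works}
{\bf Edge Networks.} Architectures that apply nonlinear layers to individual
entries of $A$ or its powers \cite{jo,digress} lie outside \eqref{eq:sampler}.
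Their cost remains open.

{\bf Sharper Bounds and Learning.} We do not know whether the logarithm in
Theorem~\ref{thm:binary}(b) is needed, whether Theorem~\ref{thm:frozen} is
tight, or which training objectives attain the optimal budget.

\appendix
\section{Useful Lemmas}
We use the semicircle law, the Gaussian Poincar\'e inequality and standard norm
bounds for Gaussian matrices without comment. If symmetric matrices $A,A'$
satisfy $\rank(A-A')\le k$, then by interlacing their eigenvalue counting
functions differ by at most $k$. Integration by parts then gives
\begin{equation}\label{eq:rank}
|\tr A^j-\tr A'^j|\le2k\max\{\|A\|,\|A'\|\}^j.
\end{equation}

\begin{lemma}[Adaptive products, cf.\ \cite{ser}]\label{lem:cond}
Let $\Xi_l$ be finitely many independent GOE matrices, and let $\omega$ be
independent of them. Suppose each vector $v_j$, $j\le k$, is a function of
$\omega$ and the products $\Xi_lv_i$ with $i<j$. Let $\cT$ be generated by
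$\omega$ and all $\Xi_lv_j$, and let $P$ project onto
$\{v_1,\dots,v_k\}^\perp$. Given $\cT$, the matrices $P\Xi_lP$ are independent
GOE matrices on the range of $P$.
\end{lemma}
\begin{proof}
Use induction on $k$. Given the past, the next vector is fixed. If it lies in
the span of the earlier ones, nothing new is revealed. Otherwise, take its
normalized orthogonal component as the first basis vector of the unexplored
subspace. By orthogonal invariance, each compression is GOE in this basis. The
new product reveals its first row, which is independent of the remaining minor.
\end{proof}

For a sampler, apply the lemma to the columns of $X_0,\dots,X_{M-1}$ with
$\omega=(X_0,z,\zeta_1,\dots,\zeta_M)$. This is allowed because $A_mX_m$ is
determined by $X_m$, the products $\Xi_lX_m$ and the earlier readouts. All
readouts and $G-PGP$ are then $\cT$-measurable, and $PGP$ is conditionally GOE
on the range of $P$. The projection $I-P$ has rank at most $MF$, and at most $F$
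if the features are fixed.

For $z=(u,v)\in\RR^{2K}$ and a symmetric matrix $H$ of size $N-K$, define the
symmetric $N\times N$ matrix $J(z,H)$ as follows. Its lower right block is $H$,
it has $J_{ii}=u_i$ and $J_{i,i+1}=J_{i+1,i}=v_i$ for $i\le K$, and its other
entries vanish.

\begin{lemma}[Rewiring]\label{lem:rewire}
Let $K=Mr$ with $(M+1)r\le N$, and let $z\in\RR^{2K}$ have any law. There is a
low-rank sampler with $M$ steps, width $2r$, $a_m=1$ and $b_m=0$, whose output
is orthogonally invariant and has the eigenvalue law of $J(z,H)$. Here $H$ is
GOE and independent of $z$.
\end{lemma}
\begin{proof}
Divide $J(z,H)$ into $r\times r$ blocks indexed from $0$. For $m<M$, its blocks
$D^z_m$ at $(m,m)$ and $E^z_m$ at $(m+1,m)$ depend only on $z$. Let $V_0$ be the
orthonormal polar factor of the first $r$ columns of $X_0$, and let $V_{-1}=0$.
At step $m$ compute
\begin{gather*}
D_m=V_m^\top A_mV_m,\qquad Y_m=(I-V_mV_m^\top-V_{m-1}V_{m-1}^\top)A_mV_m,\\
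E_m=(Y_m^\top Y_m)^{1/2},\qquad V_{m+1}=Y_mE_m^{-1}.
\end{gather*}
Set $X_{m+1}=[V_{m+1},V_m]$ and
\[
A_{m+1}=A_m+V_m(D^z_m-D_m)V_m^\top+V_{m+1}(E^z_m-E_m)V_m^\top
+V_m(E^z_m-E_m)^\top V_{m+1}^\top .
\]
The update has rank at most $2r$ and is a function of $(A_mX_m,X_m,z)$.

Inductively, the columns of $(A_m-A_0)V_m$ lie in the span of $V_{m-1}$. Hence
$D_m,Y_m,V_{m+1}$ are those of the block Lanczos iteration for $A_0$, and the
$V_m$ are mutually orthogonal. By Lemma~\ref{lem:cond}, $Y_m$ is conditionally
standard Gaussian in a subspace of dimension $N-(m+1)r\ge r$. Thus $E_m$ is
almost surely invertible.

Complete $V_0,\dots,V_M$ to an orthonormal basis, as a measurable function of
these blocks. In this basis the first $M$ block rows of $A_0$ are block
tridiagonal, with blocks $D_m,E_m$. The sampler replaces them by $D^z_m,E^z_m$
and changes nothing else. So $A_M$ equals $J(z,H)$ in this basis, where $H$ is
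the compression of $A_0$ to the complement of $V_0,\dots,V_{M-1}$. The basis is
determined by $X_0$ and $A_0V_0,\dots,A_0V_{M-1}$. By Lemma~\ref{lem:cond}, $H$
is GOE and independent of $z$. Finally, the algorithm commutes with
$(A,X)\mapsto(OAO^\top,OX)$ for orthogonal $O$, and this map preserves the
initial law.
\end{proof}

\begin{lemma}\label{lem:poincare}
If $|f''|\le N/4$ on $[-3,3]$, then every smooth $g$ satisfies
$\Var_{\mu_f}\tr g(A/\sqrt N)\le4\max_{[-3,3]}|g'|^2$.
\end{lemma}
\begin{proof}
In an eigenbasis of $A$, the second derivative of $\tr f(A/\sqrt N)$ in
direction $E$ is $N^{-1}\sum_{ij}f'[x_i,x_j]E_{ij}^2\le|E|^2/4$. Here $x_i$ are
the eigenvalues of $A/\sqrt N$, and brackets denote divided differences. So
$\mu_f$ has a $\frac14$-strongly convex potential on a convex set. The
Brascamp--Lieb inequality \cite{bl} gives $\Var\varphi\le4\EE|\nabla\varphi|^2$.
For $\varphi=\tr g(A/\sqrt N)$ we have
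$|\nabla\varphi|^2=N^{-1}\sum_ig'(x_i)^2$.
\end{proof}

The next two lemmas collect the properties of the targets used in the lower
bounds.

\begin{lemma}\label{lem:wishart}
We have $\EE\|W\|\lesssim\varrho$ and $\Var\tr W^j\lesssim\varrho^{2j}$ for
$j\le4$. Moreover,
\[
\EE\tr W=0,\quad\EE\tr W^2=N(N+1),\quad\EE\tr W^3\ge N^3/\sqrt d,\quad
\EE\tr W^4\le2N^3+C(N^2+N^4/d).
\]
\end{lemma}
\begin{proof}
The bounds $\EE\|W\|^j\lesssim_j\varrho^j$ are standard \cite{ds}. The gradient
of $\tr W^j$ in $Z$ is $2jW^{j-1}Z/\sqrt d$, so the Poincar\'e inequality gives
variance $O(\varrho^{2j-2}N)$. For the means, $\sqrt d\,W$ is a sum of $d$
independent copies of $Y=gg^\top-I$, with $g$ standard Gaussian. Expand, using
$\EE Y=0$, $\EE YTY=T+(\tr T)I$ for symmetric $T$,
$\EE\tr Y^3=N^3+3N^2+4N$ and $\EE\tr Y^4\lesssim N^4$.
\end{proof}

\begin{lemma}\label{lem:rgg}
Let $s\ge1$, and let $\mathcal N$ be a fixed set of at most $e^{sN}$ symmetric
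matrices. With probability at least $1-Ce^{-N}-C/k_*^2$,
\[
\tr B^3\gtrsim k_*\varrho^3,\qquad\|B\|\lesssim\varrho,\qquad
\langle B,E\rangle\lesssim\varrho\sqrt s\,|E|\ \text{ for all }E\in\mathcal N.
\]
\end{lemma}
\begin{proof}
The first claim is as in \cite{bder}. Let $x_i$ be the normalized rows of $Z$
and $t=\langle x_1,x_2\rangle$. Then
$\EE[B_{13}B_{23}\mid x_1,x_2]=\frac2\pi\arcsin t$. So a signed triangle has
mean at least $\frac2\pi\EE|t|\gtrsim d^{-1/2}$. The product of two triangles
sharing one edge has mean at most $\EE t^2=1/d$. Triangles sharing no edge are
independent, by rotation invariance. Hence $\Var\tr B^3\lesssim N^3+N^4/d$.
Apply Chebyshev's inequality, \eqref{eq:rho} and
$k_*\le\min\{N,N^{3/2}/\sqrt d\}$.

Let $\Gamma_n$ be the Gram matrix of $x_1,\dots,x_n$. By
\cite[Theorem 4.6.1]{ver}, $\|\Gamma_N\|\le C\varrho^2/N$ with probability at
least $1-2e^{-N}$. Given $x_1,\dots,x_{n-1}$, the row $(B_{in})_{i<n}$ is the
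sign vector of a centered Gaussian with covariance $\Gamma_{n-1}$. We use
\cite[Theorem 1]{cdp}: if $\xi$ is centered Gaussian with unit variances and
covariance at most $qI$, then
$\EE\prod_i\phi_i(\xi_i)\le\prod_i(\EE\phi_i(\xi_i)^q)^{1/q}$ for $\phi_i\ge0$.
It gives
\[
\EE\big[e^{\sum_it_iB_{in}}\mid x_1,\dots,x_{n-1}\big]
\le e^{\|\Gamma_{n-1}\|\sum_it_i^2/2}.
\]
Since $\|\Gamma_n\|$ increases with $n$, removing one row at a time yields
\[
\EE\big[e^{\langle B,E\rangle}\mathbf 1\{\|\Gamma_N\|\le C\varrho^2/N\}\big]
\le e^{C\varrho^2|E|^2/N}
\]
for every symmetric $E$. Chernoff's bound and a union bound prove the third
claim. The second follows by taking $E=\pm uu^\top$, with $u$ in a $1/4$-net of
the sphere of size at most $9^N$.
\end{proof}

The last two lemmas control the effect of thresholding on the noise that a
sampler has not read.

\begin{lemma}\label{lem:weak}
Let $(\xi_e)_{e\in H}$ be at most six jointly Gaussian standard variables, with
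correlations $|\rho_{ee'}|\le1/10$. Let $|\phi_e|\le4$, and call $e$ centered if
$\EE\phi_e(\xi_e)=0$. Then
\[
\Big|\EE\prod_e\phi_e(\xi_e)\Big|\lesssim\sum_\Gamma\prod_{ee'\in\Gamma}|\rho_{ee'}|,
\]
where $\Gamma$ ranges over the sets of pairs from $H$ (``links'') that cover
every centered index.
\end{lemma}
\begin{proof}
Let $\Phi(\rho)$ be the expectation. On the cube $|\rho_{ee'}|\le1/10$ the
covariance has spectrum in $[1/2,3/2]$. Differentiating the density shows that
all derivatives of $\Phi$ of order at most $15$ are bounded by an absolute
constant. Let $\rho_\Gamma$ be $\rho$ with the coordinates outside $\Gamma$ set
to zero. By inclusion--exclusion, $\Phi(\rho)$ is the sum over all $\Gamma$ of
the mixed differences
$\sum_{\Gamma'\subset\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}\Phi(\rho_{\Gamma'})$.
Each is $O(\prod_\Gamma|\rho_{ee'}|)$. If $\Gamma$ misses a centered index, then
every $\Phi(\rho_{\Gamma'})$ vanishes by independence.
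\end{proof}

For symmetric $T$, write $\Psi(T)=\EE\sgn(T+G)$ with $G$ a GOE matrix. Off the
diagonal, $\Psi$ applies a scalar function $\psi$ with $|\psi'(t)|\le1$ and
$|t\psi'(t)|\le1$. In particular $\Psi$ is $1$-Lipschitz.

\begin{lemma}\label{lem:signs}
Let $Q=I-P$ be a fixed orthogonal projection of rank at most $k$, where
$1\le k\le N$, and let $\mathcal I=\{a:Q_{aa}\le1/100\}$. Fix a symmetric $T$.
Let $B'$ be $\sgn(T+PGP)$ with the rows and columns outside $\mathcal I$ set to
zero. Put $\bar B=\EE B'$ and $\tilde B=B'-\bar B$. Then:

(i) $|\bar B-\Psi(T)|^2\lesssim kN$;

(ii) $\EE\langle\tilde B,E\rangle^2\lesssim|E|^2$ for every fixed $E$;

(iii) $\EE(\tr\tilde B^3)^2\lesssim N^3k$ and
$\EE(\tr\tilde B^2\bar B)^2\lesssim N^3k+N^2k|\bar B|^2$.
\end{lemma}
\begin{proof}
At most $100k$ nodes lie outside $\mathcal I$. The entries $ab$ and $a'b'$ of
$PGP$ have covariance $P_{aa'}P_{bb'}+P_{ab'}P_{ba'}$. For distinct
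$a,b\in\mathcal I$, the variance $v_{ab}$ therefore lies in
$[1-Q_{aa}-Q_{bb},1]$.

(i) For such $a,b$,
\[
|\bar B_{ab}-\psi(T_{ab})|=|\psi(T_{ab}/\sqrt{v_{ab}})-\psi(T_{ab})|
\lesssim Q_{aa}+Q_{bb}.
\]
The squares of these bounds sum to $O(kN)$. There are $O(kN)$ other off-diagonal
entries, each contributing at most $1$.

(ii) Since $|PEP|\le|E|$ for all $E$, the entries of $PGP$ above the diagonal
have covariance at most $I$. So the correlation matrix $\rho$ of the edges
inside $\mathcal I$ has norm at most $2$. By Schur's inequality, so do all its
entrywise powers. Let $h_{e,j}$ be the normalized Hermite coefficients of $B'_e$
as a function of the standardized entry $(PGP)_e$. Then
\[
\Var\sum_et_eB'_e=\sum_{j\ge1}\sum_{e,e'}t_eh_{e,j}t_{e'}h_{e',j}\rho_{ee'}^j
\le2\sum_et_e^2 .
\]

(iii) Put $q_{ab}=|Q_{ab}|$. Then $\sum_bq_{ab}^2\le1$ and
$\sum_{a,b}q_{ab}^2\le k$, and $q_{ab}\le1/100$ on $\mathcal I$. For distinct
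nodes of $\mathcal I$, the correlations are at most $1/10$ in absolute value and
satisfy
\begin{equation}\label{eq:corr}
|\rho_{ab,ac}|\lesssim q_{bc}+q_{ab}q_{ac},\qquad
|\rho_{ab,a'b'}|\lesssim q_{aa'}q_{bb'}+q_{ab'}q_{ba'}.
\end{equation}
Expand $(\tr\tilde B^3)^2$ over pairs of triangles. Expand
$(\tr\tilde B^2\bar B)^2$ over pairs of wedges $\{ab,ac\}$, each with
coefficient $\bar B_{bc}\in[-1,1]$. Apply Lemma~\ref{lem:weak} to the distinct
edges of a pair; an edge that occurs once is centered. We sort the pairs by
their number $n$ of nodes. Let $q_{\max}$ be the largest $q_{ab}$ over distinct
nodes of the pair.

For $n=3$ there are $O(N^3)$ bounded terms. For $n=4$ some edge is centered, so
a term is $O(q_{\max})$. The total is
$O(N^2\sum_{a,b}q_{ab})=O(N^3\sqrt k)$. For $n=5$ at least four edges are
centered, so every cover has at least two links. A term is then
$O(q_{\max}^2)$, and the total is $O(N^3k)$.

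Let $n=6$, so that all edges are centered. For two distinct pairs $\alpha,\beta$
of positions in a $6$-tuple of nodes, summation over all tuples gives
\begin{equation}\label{eq:twopairs} \sum q_\alpha^2q_\beta^2\le N^3k. \end{equation}
Indeed, the sum is at most $N^2k^2$ if $\alpha,\beta$ are disjoint, and at most
$N^3\sum_a(\sum_bq_{ab}^2)^2$ otherwise. Call a link \emph{crossing} if it joins
the two triangles or wedges, and \emph{inner} otherwise. By \eqref{eq:corr}, a
crossing link is bounded by two terms $O(q_\alpha q_\beta)$ with
$\alpha\ne\beta$. By the AM--GM inequality and \eqref{eq:twopairs}, covers with
at least two crossing links contribute $O(N^3k)$.

Consider the remaining covers for triangles. Let $s,s'$ be the largest values of
$q$ on the edges of the two triangles. With no crossing link, each triangle has
at least two inner links, which gives $O(s^2s'^2)$. With one crossing link, each
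triangle has an inner link, which gives terms
$ss'q_\alpha q_\beta\le s^2s'^2+q_\alpha^2q_\beta^2$. Both cases contribute
$O(N^3k)$ by \eqref{eq:twopairs}.

For wedges, a cover with at most one crossing link contains both inner links.
These covers contribute at most a constant times
\[
\Big(\sum_{a,b,c}|\bar B_{bc}|(q_{bc}+q_{ab}q_{ac})\Big)^2
\le(N\sqrt k+k)^2|\bar B|^2\lesssim N^2k|\bar B|^2 .
\]
Here we used Cauchy--Schwarz and the fact that the square of the matrix
$(q_{ab})$ has Frobenius norm at most $k$.
\end{proof}

\section{Proof of Main Results}\label{app:proofs}
We prove the upper bounds first, starting from the exact sampler, and then the
lower bounds.

\subsection{Proof of Theorem~\ref{thm:spectral}(a) and (b)}
\begin{proof}[Proof of (a)]
Let $r=\min\{\lfloor F/2\rfloor,K\}$. Use $M'=\lceil K/r\rceil\le M$ steps and
leave the others idle. Then $(M'+1)r\le3K\le N$. Replace $K$ by $M'r$, which
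preserves $\deg p\le2K$.

For positive definite $\Sigma$ and $w$ uniform on $S^{N-1}$, evaluating
$\int e^{-x^\top\Sigma x/2}dx$ in polar coordinates gives
\[ \det\Sigma^{-1/2}=\EE(w^\top\Sigma w)^{-N/2}. \]
By the orthogonal invariance of $\gamma$, the law proportional to
$[p(A/\sqrt N)_{11}]^{-N/2}\gamma(dA)$ therefore has the same eigenvalue
distribution as $\nu_p$.

After $K$ Householder steps, which fix $e_1$, a GOE matrix becomes $J(z,H)$.
Here $H$ is GOE and independent of $z$ \cite{trotter,de}. The law $\pi_0$ of $z$
has independent coordinates $u_i\sim\mathcal N(0,2)$ and $v_i\sim\chi_{N-i}$. A
closed walk from $1$ of length at most $2K$ cannot use an entry of $H$, since it
takes $K$ steps to reach $K+1$ and $K$ steps to return. Hence
$p(J(z,H)/\sqrt N)_{11}$ does not depend on $H$. The tilt thus leaves $H$ an
independent GOE matrix and changes the law of $z$ to
\begin{equation}\label{eq:seed}
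\pi(dz)\propto\big[p(J(z,0)/\sqrt N)_{11}\big]^{-N/2}\pi_0(dz).
\end{equation}
Apply Lemma~\ref{lem:rewire} with $z\sim\pi$. The output law and $\nu_p$ are
orthogonally invariant and have the same eigenvalue distribution, so they
coincide.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\beta=\epsilon/16$ and $K=\lceil(2S+\log(1/\beta))/\log2\rceil$. The
hypotheses give $K\le N/3$ and $M\lfloor F/2\rfloor\ge K$. Let $h$ be the Taylor
polynomial of $e^{-f}$ of degree $K$, and put
\[ p=h^2+\beta e^{-2S}. \]
By (a), it suffices to show that $\TV(\nu_p,\mu_f)\le\epsilon$.

On the disc $|x|\le4$, Cauchy's estimates give $|h-e^{-f}|\le e^S2^{-K}$. Hence
$|he^f-1|\le\beta$ and $|pe^{2f}-1|\le4\beta$ there. The function
$g=-\frac12\log(pe^{2f})$ is thus holomorphic with $|g|\le4\beta$. On $[-3,3]$
we have $p^{-1/2}=e^{f+g}$, $|g'|\le4\beta$ and $|g''|\le8\beta$. So $\nu_p$
conditioned on $\|A\|\le3\sqrt N$ is $\mu_{f+g}$.

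Put $\varphi=\tr g(A/\sqrt N)$. The derivative in $t$ of the density of
$\mu_{f+tg}$ is that density times $\varphi-\EE\varphi$. For small $c$,
Lemma~\ref{lem:poincare} applies to $f+tg$ for $0\le t\le1$. Therefore
\[
\TV(\mu_f,\mu_{f+g})\le\tfrac12\sup_t(\Var_{\mu_{f+tg}}\varphi)^{1/2}\le4\beta.
\]

It remains to bound $\nu_p(\|A\|>3\sqrt N)$. List the eigenvalues of $A/\sqrt N$
in random order. Given the others, the first has density proportional to
$p(x)^{-1/2}e^{-Nx^2/4}|q(x)|$, for a polynomial $q$ of degree $N-1$. Normalize
so that $\max_{[-1,1]}|q|=1$. Chebyshev's extremal inequality gives
$|q(x)|\le(2|x|)^N$ for $|x|\ge1$. Markov's inequality $|q'|\le N^2$ on $[-1,1]$
gives $\int_{-1}^1|q|\ge1/(2N^2)$. Also $p^{-1/2}\le e^S\beta^{-1/2}$ on $\RR$,
and $p^{-1/2}\ge e^{-S-1}$ on $[-1,1]$. A union bound gives
\[
\nu_p(\|A\|>3\sqrt N)\le\frac{2N^3e^{2S+1+N/4}}{\sqrt\beta}
\int_{|x|>3}(2|x|)^Ne^{-Nx^2/4}dx
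\le\frac{4N^2e^{2S+1}}{\sqrt\beta}\,(6e^{-2})^N.
\]
The last step uses that $\log(2x)-x^2/4$ has derivative below $-1$ for $x\ge3$.
Since $6e^{-2}<e^{-1/5}$, the bound is at most $\epsilon/2$ when $c$ is small.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:weighted}(a) and~\ref{thm:binary}(a)}
\begin{proof}[Proof of Theorem~\ref{thm:weighted}(a)]
Let $C_0$ be a large constant. If $d\le C_0N$, then $k_*\asymp d$, so we may
assume $MF\ge d$. Take $a_0=0$, all other $a_m=1$, all $b_m=0$, and fresh
Gaussian features at each step. Add $(xx^\top-I)/\sqrt d$ for each of $d$
feature columns $x$. The output has the law of $W$.

Now let $d>C_0N$ and $\eta=\sqrt{N/d}$. The density of $ZZ^\top$ at a positive
definite $\Sigma$ is proportional to
$(\det\Sigma)^{(d-N-1)/2}e^{-\tr\Sigma/2}$. So $W$ conditioned on
$\|W\|\le3\sqrt N$ has law $\mu_f$, with
\[
f(x)=\frac d2\Big[\log(1+\eta x)-\eta x+\frac{\eta^2x^2}2\Big]
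-\frac{N+1}2\log(1+\eta x).
\]
On $|x|\le8$ we have $|f|\lesssim d\eta^3+N\eta=2N\eta\asymp k_*$. By
\cite[Theorem II.13]{ds}, the singular values of $Z$ lie within
$\frac54\sqrt N$ of $\sqrt d$ with probability at least $1-2e^{-N/32}$. On that
event $\|W\|\le3\sqrt N$. Apply Theorem~\ref{thm:spectral}(b) with accuracy
$\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}(a)]
Taking signs does not increase total variation. We make the samplers above
regular at an additional error $O(\epsilon)$, and then rescale $\epsilon$.

If $d\le C_0N$, change $a_0$ to $\epsilon/N^2$. Then $\sigma=\epsilon/N^2$ and
$\alpha_m=1$. Each off-diagonal $W_{ij}$ has a bounded density, uniformly in
$d\ge2$. So some sign changes with probability $O(\epsilon)$.

If $d>C_0N$, then $\sigma=\alpha_m=1$. In Lemma~\ref{lem:rewire}, replace each
$(Y^\top Y)^{\pm1/2}$, including the one defining $V_0$, by the spectral function
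$\max\{Y^\top Y,t^2\}^{\pm1/2}$, with $t=\epsilon/N^3$. These functions are
Lipschitz in Frobenius norm, with constants polynomial in $1/t$. A matrix with
$r$ columns and least singular value below $t$ has a column within $t\sqrt r$ of
the span of the others. For a Gaussian matrix with at least $r$ rows, this has
probability at most $r^{3/2}t$. So the output changes with probability at most
$\epsilon$.

In both cases the readouts are now $(N/\epsilon)^{O(1)}$-Lipschitz on balls of
radius $(N/\epsilon)^{O(1)}$. Their arguments lie in such a ball with
probability $1-O(\epsilon)$. In the second case this follows from
$|A_m|\le|A_0|+|A_M|$ and $|z|\le|A_M|$. Project the arguments onto that ball.
The sampler is then $L$-regular for a sufficiently large $L=(N/\epsilon)^{O(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weighted}(b)}
In all lower bounds, $k=MF\ge1$ and constants may depend on $\delta$. Couple the
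output with the target so that they agree with probability at least $\delta$.
Each probabilistic estimate below fails with probability at most $\delta/100$
once its constant is large enough. We work at an outcome where the output equals
the target and all the estimates hold. Since $k_*,|\theta|\le N$, we may assume
that $N$ is large and $k/N$ is small.

\begin{proof}
For a low-rank sampler, \eqref{eq:unroll} reads $A_M=\sigma G+\lambda I+R$, with
$\lambda$ deterministic and $\rank R\le k$. By Lemma~\ref{lem:wishart},
$\|A_M\|\lesssim\varrho$. The matrix $G$ has more than $N/4>k$ eigenvalues above
$\sqrt N/2$, and more than $N/4$ below $-\sqrt N/2$. Interlacing and
$\|G\|\lesssim\sqrt N$ give
\begin{equation}\label{eq:scale}
\sigma\sqrt N+|\lambda|\lesssim\varrho,\qquad\|R\|\lesssim\varrho .
\end{equation}
We have $|\tr W|\lesssim\varrho$ and $|\tr G|\lesssim\sqrt N$. So
\eqref{eq:rank} with $j=1$ gives $N|\lambda|\lesssim k\varrho$. Since
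$|\tr G^3|\lesssim N^{3/2}$,
\[
|\tr(\sigma G+\lambda I)^3|\lesssim\varrho^3+N|\lambda|\varrho^2\lesssim k\varrho^3.
\]
Now \eqref{eq:rank} with $j=3$ gives $\tr W^3\lesssim k\varrho^3$. By
Lemma~\ref{lem:wishart} and \eqref{eq:rho}, $\tr W^3\ge(k_*-O(1))\varrho^3$.
Hence $k_*\lesssim k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}(b)}
\begin{proof}
We may assume that $k_*$ is large. Put $\ell=\log(NL)$ and
$R=\sigma^{-1}\sum_m\alpha_m\sF_m$, so that the output is $B=\sgn(G+R)$.

\emph{A net for the drift.} Each readout has its argument in a ball of radius
$L$ and dimension at most $4NF$. Take a net of each ball with mesh $1/(ML^2)$.
This gives a deterministic set $\mathcal R$ of size at most
$(1+2ML^3)^{4NFM}\le e^{CNk\ell}$ such that $R$ is always within Frobenius
distance $1$ of some $R_0\in\mathcal R$. Apply Lemma~\ref{lem:rgg} to
$\mathcal N=\Psi(\mathcal R)$.

Next condition on $\cT$ from Lemma~\ref{lem:cond}. The matrices $R$, $R_0$,
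$E=\Psi(R_0)$ and $T=R+G-PGP$ are $\cT$-measurable. Apply
Lemma~\ref{lem:signs} conditionally, with its notation, together with Chebyshev's
inequality.

\emph{The conditional mean is small.} We have
$|T-R_0|\le1+2\sqrt k\|G\|\lesssim\sqrt{kN}$. By Lemma~\ref{lem:signs}(i),
$|\bar B-E|\lesssim\sqrt{kN}$. Also $|B-B'|\lesssim\sqrt{kN}$, and
$|\langle\tilde B,E\rangle|\lesssim|E|$ by part (ii). Therefore
\[
|E|^2=\langle B,E\rangle-\langle B-B',E\rangle-\langle\tilde B,E\rangle
-\langle\bar B-E,E\rangle\lesssim\varrho\sqrt{k\ell}\,|E|.
\]
It follows that $|\bar B|^2\lesssim\varrho^2k\ell$.

Let $u$ be a $\cT$-measurable unit vector with $|u^\top\bar Bu|=\|\bar B\|$. By
part (ii), $|u^\top\tilde Bu|\lesssim1$. Since $\|B'\|\le\|B\|\lesssim\varrho$,
we get $\|\bar B\|+\|\tilde B\|\lesssim\varrho$.

\emph{Counting triangles.} Expand
\[
\tr B'^3=\tr\tilde B^3+3\tr\tilde B^2\bar B+3\tr\tilde B\bar B^2+\tr\bar B^3.
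\]
By part (iii), the first two terms are
$O(N^{3/2}\sqrt k+N\sqrt k\,|\bar B|)=O(\varrho^3k\ell)$. The last two are at
most $(3\|\tilde B\|+\|\bar B\|)|\bar B|^2\lesssim\varrho^3k\ell$. As
$\rank(B-B')\le200k$, \eqref{eq:rank} gives $\tr B^3\lesssim\varrho^3k\ell$.
Lemma~\ref{lem:rgg} now yields $k_*\lesssim k\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}(c)}
\begin{proof}
Write $A=A_M=\sigma G+\lambda I+R$. Since $\|A\|\le3\sqrt N$, the proof of
\eqref{eq:scale} applies with $\varrho$ replaced by $\sqrt N$.

We first show that $\sigma\gtrsim1$. We have $d\mu_f/d\gamma\le2e^{CN|\theta|}$.
Under $\gamma$, the traceless part of the matrix has Frobenius norm below $N/2$
with probability at most $e^{-c'N^2}$, by a chi-square bound. For small $c$ this
event is also negligible under $\mu_f$. Hence
$N/2\le\sigma|G|+|R|\lesssim\sigma N+\sqrt{kN}$. The deterministic number
$\sigma$ therefore satisfies $\sigma\asymp1$.

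We compare two loop equations, in the sense of \cite{joh}. Let $x_i$ be the
eigenvalues of $A/\sqrt N$. For polynomials $\phi,U$ put
\[
\Lambda_U(A)=\frac12\sum_{i,j}\phi[x_i,x_j]+\frac12\sum_i\phi'(x_i)
-\sum_i\phi(x_i)U'(x_i).
\]
Suppose the $x_i$ range over an interval, with density proportional to
$\prod_{i<j}|x_i-x_j|\prod_ie^{-U(x_i)}$, and that $\phi e^{-U}$ vanishes at its
ends. Integration by parts then gives $\EE\Lambda_U=0$. The potentials of
$\mu_f$ and of $\sigma G+\lambda I$ are
\[ U_1=Nx^2/4-f,\qquad U_0=N(x-\lambda/\sqrt N)^2/(4\sigma^2). \]
The polynomial $h=U_0'-U_1'$ differs from $f'$ by an affine function. So the
norm $|h|$ of its coefficient vector is at least $|\theta|$, which we may assume
is positive. Take $\phi=(9-x^2)h/|h|$.

Write $m_a=\sum_ix_i^a$, with $m_0=N$. Both $\Lambda_{U_0}$ and $\Lambda_{U_1}$
are combinations of products $m_am_b$ with bounded coefficients. Under both
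laws, $m_a$ has mean $O(N)$ and variance $O(1)$, by Lemma~\ref{lem:poincare} and
the Gaussian Poincar\'e inequality. So $m_am_b$ deviates from its mean by $O(N)$
in $L^1$. Consequently
\[ |\Lambda_{U_1}(A)|+|\Lambda_{U_0}(\sigma G+\lambda I)|\lesssim N. \]
By \eqref{eq:rank}, $|\Lambda_{U_0}(A)|\lesssim Nk$. Subtracting gives
\[
\sum_i(9-x_i^2)\frac{h(x_i)^2}{|h|}=\Lambda_{U_1}(A)-\Lambda_{U_0}(A)\lesssim Nk.
\]
All terms on the left are nonnegative. By interlacing and the semicircle law, an
interval of length $t$ contains at most $(Ct+o(1))N+2k$ of the $x_i$. So at
least half of them are at distance $\gtrsim1$ from $\pm3$ and from the complex
roots of $h$. Factoring $h$ shows that $|h(x_i)|\gtrsim|h|$ at these points.
Hence $N|h|\lesssim Nk$, and so $|\theta|\lesssim k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}
\begin{proof}
Let $\eta=\sqrt{N/d}\le1$, so that $k_*\asymp N\eta$ and $\varrho\asymp\sqrt N$.
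We may assume that $F/(N\eta)$ and $s=MF/N$ are small, since otherwise the claim
is immediate. Let $\tau=N^{-1}\tr$. For symmetric $Y$, put
$Y_\circ=(Y-\tau(Y)I)/\sqrt N$ and define the free cumulants
\[
\kappa_3(Y)=\tau(Y_\circ^3),\qquad
\kappa_4(Y)=\tau(Y_\circ^4)-2\tau(Y_\circ^2)^2.
\]
Lemma~\ref{lem:wishart} gives $\kappa_3(W)\ge\eta-O(1/N)$ and
$\kappa_4(W)\le O(\eta^2+1/N)$.

Write $A_M=\sigma G+\lambda I+R$, so that \eqref{eq:scale} holds. Because the
features are fixed, $I-P$ in Lemma~\ref{lem:cond} has rank at most $F$. Take a
fresh GOE matrix $G''$ and put $G'=PGP+G''-PG''P$. Then $G'$ is GOE, it is
independent of $R$, and $\rank(G-G')\le2F$.

Condition on $R$, with $\|R\|\lesssim\sqrt N$. By Wick's formula, the first four
normalized moments of $\sigma G'/\sqrt N+R_\circ$ have means
\[
0,\qquad\sigma^2+\tau(R_\circ^2),\qquad\tau(R_\circ^3),\qquad
2\sigma^4+4\sigma^2\tau(R_\circ^2)+\tau(R_\circ^4),
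\]
up to errors $O(1/N)$. Their variances are $O(N^{-2})$ by the Poincar\'e
inequality. With \eqref{eq:rank}, this gives
$\kappa_j(A_M)=\kappa_j(R)+O(F/N)$ for $j=3,4$. Hence
\[ \kappa_3(R)\ge\eta/2,\qquad\kappa_4(R)\le O(\eta^2+F/N). \]

Let $t^4=\tau((R/\sqrt N)^4)$. At most $sN$ eigenvalues of $R$ are nonzero. By
H\"older's inequality, the $j$th absolute moment of the spectrum of $R/\sqrt N$
is at most $s^{1-j/4}t^j$ for $j\le4$. For small $s$ this implies
$\kappa_4(R)\ge t^4/2$ and $|\kappa_3(R)|\le8s^{1/4}t^3$. Therefore
\[ \eta^4\lesssim s\,(\eta^2+F/N)^3. \]
Thus $s\gtrsim\min\{1,\eta^4N^3/F^3\}$. Multiplying by $N/F$ gives
$M\gtrsim\min\{N/F,(N\eta/F)^4\}$.
\end{proof}

\end{document}
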